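\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Overparametrization Needed for Adversarial Training\\ in the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training converges when the network is wide enough to stay close to its linearization. The sizes known to suffice are far above the $\Omega(nd)$ capacity bound of Gao et al.\ for $n$ points in $\R^d$. This paper determines how much of that gap is real. For every $1$-separated dataset on the sphere and every attack of $\ell_2$ radius $\rho\le 1/4$, we show that adversarial training of a randomly initialized three-layer network converges with $\widetilde O(n^{1+O(\rho^2)}(1+\rho^2d))$ parameters. For $\rho\le1/\sqrt{\log n}$ this is optimal up to logarithms. We then prove that the superlinear power of $n$ cannot be removed. In the kernel regime, every architecture and every training algorithm needs $\widetilde\Omega(n^{1+\rho^2/7})$ parameters to interpolate robustly. This holds already in dimension $O(\log n)$, where robust interpolants with $O(n\log n)$ parameters exist. The lower bound follows from a robust version of Cover's capacity theorem for arbitrary bounded feature maps.
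\end{abstract}

\section{Introduction}

A small perturbation of the input can change the prediction of a neural network \cite{szegedy}. The standard defense is adversarial training \cite{madry}, which attacks the current network and then takes a gradient step on the attacked samples. In experiments it needs larger networks than ordinary training does.

Gao, Cai, Li, Wang, Hsieh and Lee \cite{gao} approached this observation from two sides. They proved that adversarial training converges, against any attack, on networks wide enough to be nearly linear in their parameters. They also proved that robust interpolation of $n$ points in $\R^d$ requires VC-dimension $\Omega(nd)$. Their sufficient width is exponential in $d$. Zhang et al.\ \cite{zhang} reduced it to $\operatorname{poly}(d,(n/\epsilon)^{1/\gamma})$, where $\epsilon$ is the target loss and $\gamma$ measures the gap between the perturbation sets.

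These results leave a basic question open. Does adversarial training succeed as soon as the network is large enough to \emph{represent} a robust classifier, or does \emph{finding} one take more parameters? For ordinary training on random data, the two thresholds agree up to logarithms, even in the kernel regime \cite{daniely,bam}.

We answer the question for the kernel regime. The thresholds agree for small radii and are polynomially far apart for constant radii. Our results are as follows, stated for $1$-separated data and radius $\rho\le1/4$.

\begin{itemize}
\item Adversarial training converges with $\widetilde O(n^{1+O(\rho^2)}(1+\rho^2d))$ parameters, on every dataset and against every attack (Corollary~\ref{cor:upper}). No projection is used, and the widths do not depend on $\epsilon$. For $\rho\le1/\sqrt{\log n}$ this matches, up to logarithms, the number of parameters needed to represent a robust classifier (Proposition~\ref{prop:iso}).

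\item We bound the robust capacity of an arbitrary $P$-dimensional feature map by the spectrum of any symmetric random perturbation available to the attacker (Theorem~\ref{thm:spectral}). Without perturbations this is Cover's bound $n=O(P)$, up to logarithms. With perturbations, the capacity can be polynomially smaller than $P$.

\item Consequently, robust interpolation in the kernel regime needs $\widetilde\Omega(n^{1+\rho^2/7})$ parameters, whatever the depth, activation, initialization or optimizer (Theorem~\ref{thm:lower}). In polylogarithmic dimension and at constant radius, the optimal size is therefore $n^{1+\Theta(\rho^2)}$, although $\widetilde O(n)$ parameters suffice for representation (Corollary~\ref{cor:both}).
\end{itemize}

\section{Related Work}

\paragraph{Convergence of Adversarial Training}
Treating the attack as the adversary of an online learner is due to \cite{gao}. Zhang et al.\ \cite{zhang} handle two-layer ReLU networks by approximating a sum of bumps centered at the data, an idea we also use. They ask for a bound that returns to $\operatorname{poly}(1/\gamma)$ as $\rho\to0$. Ours does, although for a different architecture and for a classification loss. Li and Telgarsky \cite{litel} study the adversarial test error near initialization.

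\paragraph{Training with Minimal Overparametrization}
Without an attacker, gradient methods memorize random data with $\widetilde O(n)$ parameters. This was shown by Daniely \cite{daniely} for two layers and by Bombari, Amani and Mondelli \cite{bam} for deep networks. Both use duplicated neurons and a large output scale, as in \cite{chizat}, and so do we. Like \cite{bam}, we exploit the product structure of the gradient with respect to the last hidden matrix.

\paragraph{Capacity and Robustness}
The size needed to represent a robust interpolant is studied in \cite{gao,egosi,kim}. The law of robustness \cite{bln,bs} says that Lipschitz interpolation needs about $nd$ parameters; see \cite{shmalo,vonberg} for recent extensions. For fixed $d$, all these lower bounds are at most linear in $n$. Bombari, Kiyani and Mondelli \cite{bkm} show that a tangent model attains this law on random data, with robustness measured by the gradient at a test point. Non-robustness of particular random-feature and lazy models is proved in \cite{bkm,dohmatob,wang}. Our lower bound does not depend on the model.

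\paragraph{Linear Classification and Nearest Neighbor Search}
Cover \cite{cover} showed that $P$ features separate at most about $2P$ randomly labeled points. Chung, Lee and Sompolinsky \cite{chung} compute the analogous capacity for randomly oriented manifolds by the replica method. In our problem the feature map, and hence the position of the manifolds, may be chosen as favorably as possible. Our hard instance consists of random points on a cube of logarithmic dimension, and is borrowed from lower bounds for nearest neighbor search \cite{mnp,ptw}. Those proofs concern queries that read a few memory cells, whereas a linear model reads all of its parameters.

\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The unit sphere of $\R^d$ is $\cS$, and logarithms are natural. The letters $C,c$ denote positive constants that may change from line to line and depend at most on the activation. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log n$.

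\subsection{Three-Layer Networks}
\begin{asmp}[Smoothed ReLU]
The activation $\sigma$ has a Lipschitz derivative, and $\int_\R|\sigma'(t)-1_{t>0}|\,dt<\infty$.
\end{asmp}
This covers softplus, GELU, SiLU and ELU. For a scale $s\ge1$ put $\sigma_s(t)=\sigma(st)/s$. Then
\begin{equation}\label{eq:act}
|\sigma_s'|\le C,\qquad \operatorname{Lip}(\sigma_s')\le Cs,\qquad
|\sigma_s-\mathrm{ReLU}|\le C/s,\qquad \int_\R|\sigma_s'(t)-1_{t>0}|\,dt\le C/s .
\end{equation}
For $x\in\cS$ let $\tilde x=(x,1)/\sqrt2$. The network is $f=\alpha F$, where $\alpha>0$ is an output scale and
\[
\phi(W,x)=\sqrt{\tfrac2{m_1}}\,\sigma_s(W\tilde x),\qquad
F(\theta,x)=\frac1{\sqrt{m_2}}\sum_{r=1}^{m_2}\Big[\sigma_s\big(v_r^\top\phi(W,x)\big)-\sigma_s\big(\bar v_r^\top\phi(W,x)\big)\Big].
\]
Here $W\in\R^{m_1\times(d+1)}$, and $v_r,\bar v_r$ are the rows of $V,\bar V\in\R^{m_2\times m_1}$. We train all of $\theta=(W,V,\bar V)$, viewed as a vector of $P=m_1(d+1)+2m_1m_2$ parameters. At the initialization $\theta_0$, the entries of $W_0,V_0$ are independent $\mathcal N(0,1)$ and $\bar V_0=V_0$. Thus $f(\theta_0,\cdot)=0$.

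\subsection{Perturbations, Losses and the Kernel Regime}
A dataset $(x_i,y_i)_{i\le n}$ in $\cS\times\{\pm1\}$ is \emph{$\Delta$-separated} if $\|x_i-x_j\|\ge\Delta$ for $i\ne j$. We take $0\le2\rho<\Delta\le1$ and set
\[
\cB(x)=\{x'\in\cS:\|x'-x\|\le\rho\},\qquad \gamma=\Delta(\Delta-2\rho)=(\Delta-\rho)^2-\rho^2 .
\]
As in \cite{gao}, an \emph{attack} is any map $\cA$ with $\cA(\theta,x)\in\cB(x)$. With the logistic loss $\ell(t)=\log(1+e^{-t})$, the surrogate and robust losses are
\[
L_\cA(\theta)=\frac1n\sum_i\ell\big(y_if(\theta,\cA(\theta,x_i))\big),\qquad
L_*(\theta)=\frac1n\sum_i\sup_{x\in\cB(x_i)}\ell\big(y_if(\theta,x)\big).
\]
Adversarial training is the iteration $\theta_{t+1}=\theta_t-\eta\nabla L_\cA(\theta_t)$, where the attacked points are held fixed when differentiating.

\begin{defn}[Kernel Regime]
Let $f(\theta,x)$ be any parametrized model whose initialization $\theta_0$ is independent of the data. We call $\theta$ \emph{$R$-lazy} if, for every $x\in\cS$, the numbers $|f(\theta_0,x)|$, $\|\nabla f(\theta_0,x)\|$ and $\|\theta-\theta_0\|$ are at most $R$, and
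\[
\big|f(\theta,x)-f(\theta_0,x)-\ip{\nabla f(\theta_0,x)}{\theta-\theta_0}\big|\le1 .
\]
\end{defn}
Only $\log R$ will enter our bounds.

\section{Convergence of Adversarial Training from a Robust Margin}

We first reduce convergence to a property of the initialization. The reduction places essentially no demand on the widths, because the output scale controls the nonlinearity.

\begin{thm}[Convergence against Any Attack]\label{thm:opt}
Let $s\le m_1$ and $\|W_0\|,\|V_0\|\le m_1m_2$. Suppose there are $G,D\ge1$ and a unit vector $u$ such that
\begin{equation}\label{eq:margin}
\|\nabla F(\theta_0,x)\|\le G\quad\text{and}\quad y_i\ip{\nabla F(\theta_0,x)}{u}\ge1/D
\qquad\text{for all $i$ and all }x\in\cB(x_i).
\end{equation}
For $\epsilon\in(0,1/2)$, put $M=1+\log(4/\epsilon)$ and take
\[
\alpha\ge(2m_1m_2)^CM^2D^2,\qquad \eta=(2\alpha G)^{-2},\qquad T=\lceil 8G^2D^2M^2/\epsilon\rceil .
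\]
Then $\frac1T\sum_{t<T}L_\cA(\theta_t)\le\epsilon$ for every attack $\cA$. Moreover, $\theta_0,\dots,\theta_T$ are $R$-lazy with $R=\alpha(2m_1m_2)^C$.
\end{thm}

The proof, in Appendix~\ref{app:opt}, is the online argument of \cite{gao} combined with the inequality $|\ell'|\le\ell$, as in \cite{jitel}. The new work is to find how many parameters condition \eqref{eq:margin} takes.

\section{Small Networks Find Robust Classifiers}

\begin{thm}[Robust Margin at Initialization]\label{thm:margin}
Let $2\le d\le n$, and fix a $\Delta$-separated dataset and a radius $\rho<\Delta/2$. For suitable constants $C_2$ and $C$, put $s=(C_2\gamma^{-1}\log(n/\gamma))^{3/2}$ and
\[
Q=\Big(\frac n\gamma\Big)^{C\rho^2/\gamma}\Big(\frac{C\log(nm_1m_2)}{\gamma}\Big)^{C}.
\]
If $m_1\ge Q(1+\rho^2d)$ and $m_2\ge Qn$, then with probability at least $0.99$ the hypotheses of Theorem~\ref{thm:opt} hold with $G=O(1)$ and $D=\sqrt{Qn}$.
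\end{thm}

Taking the smallest admissible widths and applying Theorem~\ref{thm:opt} gives our upper bound.

\begin{cor}[Adversarial Training with Few Parameters]\label{cor:upper}
For $2\le d\le n$ and $\rho<\Delta/2$, there are widths for which
\[
P\le n(1+\rho^2d)\cdot\Big(\frac n\gamma\Big)^{C\rho^2/\gamma}\Big(\frac{C\log n}\gamma\Big)^{C}
\]
and the following holds on each $\Delta$-separated dataset with probability at least $0.99$. For every $\epsilon\in(0,1/2)$ and every attack $\cA$, adversarial training with $\alpha,\eta$ as in Theorem~\ref{thm:opt} reaches $L_\cA\le\epsilon$ within $O(Qn\log^2(1/\epsilon)/\epsilon)$ steps.
\end{cor}

\begin{remark}
For constant $\gamma$ and $\rho\le1/\sqrt{\log n}$, the widths are $m_1=\widetilde O(1+\rho^2d)$ and $m_2=\widetilde O(n)$. In this range the whole cost of robustness falls on the first layer.
\end{remark}

\subsection{Proof Sketch}
We choose a direction $u$ that moves only $V$. The corresponding linearized network has the form $\sum_jy_jA_j(x)B_j(x)$, where $A_j$ is an average over the first layer and $B_j$ is an average over the second. Each factor pairs the neurons with random Fourier features \cite{rahimi} of $x_j$, and its mean is a bump around $x_j$. Suppressing the other $n-1$ bumps costs a factor $(n/\gamma)^{O(\rho^2/\gamma)}$ in height at the boundary of the ball.

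The first layer has to be accurate only on $n$ balls of radius $\rho$, which takes about $1+\rho^2d$ neurons. Its errors are then controlled collectively by a spectral norm bound, which gives $\sum_jA_j(x)^2=\widetilde O(1+n/m_1)$ on all the balls, whatever the geometry of the data. This is the variance that the second layer must average out. The attacker acts on that layer through only $\min\{d+1,m_1\}$ degrees of freedom. The product of these two quantities is $\widetilde O(n)$, which explains the size of $m_2$. The full proof is in Appendix~\ref{app:margin}.

\section{Capacity Requirement of the Kernel Regime}

We now show that both factors in Corollary~\ref{cor:upper} are needed. The factor $1+\rho^2d$ is a cost of representation. It follows from the isoperimetric method of Bubeck and Sellke \cite{bs}.

\begin{prop}[Cost of Representation]\label{prop:iso}
Let $R\ge2$, and let $\{g_u:u\in\R^P,\|u\|\le R\}$ be Borel functions on $\cS$ with $\|g_u-g_{u'}\|_\infty\le R\|u-u'\|$. Draw $n$ independent uniform samples from $\cS\times\{\pm1\}$. If $P\log R\le cn(1+\rho^2d)$, then with probability at least $1-3e^{-cn}$ no $u$ satisfies $y_ig_u\ge1$ on $\cB(x_i)$ for all $i$.
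\end{prop}

The superlinear power of $n$ is not a cost of representation. Indeed, the network
\begin{equation}\label{eq:nn}
x\mapsto\frac4\gamma\sum_jy_j\,\mathrm{ReLU}\Big(x_j^\top x-1+\frac{(\Delta-\rho)^2}2\Big)
\end{equation}
has $n(d+2)$ parameters and margin at least $2$ on every ball. So an argument that only counts functions or bounds the VC-dimension cannot explain it. The next theorem uses linearity instead.

\begin{thm}[Robust Capacity of a Feature Map]\label{thm:spectral}
Let $K$ be a symmetric stochastic matrix on a finite set $\Omega$, and let $\Phi:\Omega\to\R^P$ satisfy $\|\Phi\|\le1$. Let $q\ge1$ be an integer, let $R\ge\max\{n,P,10\}$, and suppose that
\[
n\ge C\log^2R\cdot P^{1-1/q}\,\big(\tr K^{2q}\big)^{1/q}.
\]
Draw $n$ independent uniform samples $(x_i,y_i)$ from $\Omega\times\{\pm1\}$. With probability at least $1-2/n$, there is no $u$ with $\|u\|\le R$ such that
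\begin{equation}\label{eq:sep}
y_i\ip u{\Phi(z)}\ge1\qquad\text{for all $i$ and all $z$ with }K(x_i,z)>0 .
\end{equation}
\end{thm}

The theorem applies to any threat model: one takes for $K$ any symmetric random perturbation that the attacker may use. With $K=I$ and $q\to\infty$, it bounds the capacity by $O(P\log^2R)$. The capacity is polynomially smaller than $P$ whenever $\tr K^{2q}\le P^{1-c}$ for a bounded $q$. A random walk on a cube gives the Euclidean case.

\begin{thm}[Superlinear Lower Bound]\label{thm:lower}
Let $n\ge C$, $d\ge18\log n$, $\rho<1/2$ and $R\ge n$. There is a random dataset in $\cS$, which is $1$-separated with probability at least $1-n^{-1/8}$, with the following property. For every $\Phi:\cS\to\R^P$ with $\|\Phi\|\le1$ and
\[
P\le c\,\frac{n^{1+\rho^2/7}}{\log^3R},
\]
with probability at least $1-2/n$ no $u$ with $\|u\|\le R$ satisfies $y_i\ip u\Phi\ge1$ on $\cB(x_i)$ for all $i$.
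\end{thm}

To combine the results, fix a large constant $C_0$. Call a model \emph{sufficient} if some training procedure reaches an $n^{C_0}$-lazy $\theta$ with $L_*(\theta)\le1/(8n)$, with probability at least $1/2$ on each $1$-separated dataset. Let $P_*$ be the least number of trained parameters in a sufficient model.

\begin{cor}[Optimal Overparametrization]\label{cor:both}
For $n\ge C$, $18\log n\le d\le n$ and $\rho\le1/4$,
\[
\frac{c\,\max\{n^{\rho^2/7},\ 1+\rho^2d\}}{\log^3n}\ \le\ \frac{P_*}{n}\ \le\ n^{C\rho^2}(1+\rho^2d)\log^Cn .
\]
The upper bound is attained by adversarial training with the exact attack.
\end{cor}

Thus $P_*=\widetilde\Theta(n(1+\rho^2d))$ for $\rho\le1/\sqrt{\log n}$. In polylogarithmic dimension, $P_*=\widetilde O(n)$ holds if and only if $\rho^2=O(\log\log n/\log n)$, while \eqref{eq:nn} has $\widetilde O(n)$ parameters at every radius.

\subsection{Proof Sketch}
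Suppose that a noticeable fraction of the labelings can be separated robustly. We average the separators against the label $y_i$. By linearity, the result is a function $g_i$ in the span of the features. On the $i$-th ball, $g_i^2$ dominates $\sum_jg_j^2$ up to a logarithmic factor. So this one ball carries a noticeable share of the energy of these functions.

The spectral hypothesis says that no function in the span can concentrate in this way, once a small part of each ball is removed. The functions $g_j$ must therefore place most of their energy on a small exceptional set. We delete that set and repeat. After $O(\log R)$ rounds, half of the domain remains but almost no energy does, which contradicts the margin. The full proof is in Appendix~\ref{app:spectral}, and the other results of this section are proved in Appendix~\ref{app:rest}.

\section{Discussion of Limitations and Open Problems}

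\emph{The remaining gap.} Corollary~\ref{cor:both} determines $\log(P_*/n)$ up to a constant factor and an additive $O(\log\log n)$. We have not matched the constants in the exponent. When both $n^{\rho^2}$ and $\rho^2d$ are large, we do not know whether the two costs must multiply.

\emph{Scope of the upper bound.} It uses a smooth activation, a classification loss and a polynomially large output scale. As in \cite{gao}, it controls the loss against the attack used in training. Reaching the same size with ReLU at the standard scale remains open.

\emph{Scope of the lower bound.} It concerns robust classification of all $n$ points, and it depends logarithmically on the size of the weights. It would be interesting to remove both restrictions.

\emph{Feature learning.} At constant radius, a training algorithm that matches the size of \eqref{eq:nn} on all separated data has to leave the kernel regime. Whether adversarial training from a random initialization can do so is the natural next question.

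\appendix

\section{Proof of Theorem~\ref{thm:opt}: Convergence against Any Attack}\label{app:opt}

On the unit ball around $\theta_0$, the weight matrices have norm at most $m_1m_2+1$. The function $F$ is a composition of a fixed number of linear maps, bilinear maps and coordinatewise applications of $\sigma_s$. By \eqref{eq:act} and the chain and product rules, there is $1\le H\le(2m_1m_2)^C$ such that $\nabla F(\cdot,x)$ is bounded by $H$ and $H$-Lipschitz on this ball, for every $x\in\cS$. The hypothesis on $\alpha$ gives $\alpha\ge5HM^2D^2$.

Put $r=MD/\alpha$ and $\theta_*=\theta_0+ru$. Then $\alpha Hr^2\le1/5$ and $3Hr\le1$. Consider any $\theta$ with $\|\theta-\theta_*\|\le2r$. It lies within $3r\le1$ of $\theta_0$, and its linearization error is at most $9\alpha Hr^2/2\le1$. So $\theta$ is $R$-lazy. For $x\in\cB(x_i)$ we also have $\|\nabla f(\theta,x)\|\le2\alpha G$ and
\[
y_i\big[f(\theta,x)+\ip{\nabla f(\theta,x)}{\theta_*-\theta}\big]
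\ge y_if(\theta_*,x)-2\alpha Hr^2\ge M-\tfrac52\alpha Hr^2\ge M-1 .
\]
The loss is convex and decreasing, and $\ell(M-1)\le\epsilon/4$. Hence
\[
\ip{\nabla L_\cA(\theta)}{\theta-\theta_*}\ge L_\cA(\theta)-\epsilon/4 .
\]
Since $|\ell'|\le\min\{1,\ell\}$, we have $\|\nabla L_\cA(\theta)\|^2\le(2\alpha G)^2L_\cA(\theta)$. So whenever $\|\theta_t-\theta_*\|\le2r$,
\[
\|\theta_{t+1}-\theta_*\|^2\le\|\theta_t-\theta_*\|^2-\eta L_\cA(\theta_t)+\eta\epsilon/2 .
\]
The choice of $T$ gives $2r^2\le\eta\epsilon T\le4r^2$. By induction, $\|\theta_t-\theta_*\|^2\le3r^2$ for all $t\le T$. Summing over $t$ gives $\frac1T\sum_{t<T}L_\cA(\theta_t)\le r^2/(\eta T)+\epsilon/2\le\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:margin}: Robust Margin at Initialization}\label{app:margin}

\subsection{Two Facts about Fourier Features}
Let $g$ be a standard Gaussian vector and $\xi\sim\mathcal N(0,1)$. Take vectors $p$ and $z\neq0$, and put $t=p^\top z/\|z\|$. Splitting $g$ into its components along and orthogonal to $z$ gives
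\begin{equation}\label{eq:fourier}
\E\big[e^{\mathrm i\omega g^\top p}\chi(g^\top z)\big]
=e^{-\omega^2(\|p\|^2-t^2)/2}\;\E\big[e^{\mathrm i\omega t\xi}\chi(\|z\|\xi)\big]
\end{equation}
for every function $\chi$ of at most linear growth.

\begin{lem}\label{lem:oned}
If $\nu\ge C$, $s\ge C\nu^2$ and $a\ge1/2$, then
\[
-\E[\cos(\nu\xi)\sigma_s(\xi)]\ge c/\nu^2\qquad\text{and}\qquad\E[\sin(\nu\xi)\sigma_s'(a\xi)]\ge c/\nu .
\]
\end{lem}
\begin{proof}
Let $N$ be the standard Gaussian density. Repeated integration by parts gives
\[
\int_0^\infty tN(t)\cos(\nu t)\,dt=-\frac{N(0)}{\nu^2}+O(\nu^{-3}),\qquad
\int_0^\infty N(t)\sin(\nu t)\,dt=\frac{N(0)}\nu+O(\nu^{-2}).
\]
By \eqref{eq:act}, the two expectations differ from these integrals by $O(1/s)$.
\end{proof}

\begin{lem}\label{lem:gram}
Suppose $\|p_i\pm p_j\|^2\ge2\log n$ for $i\ne j$, and let $g_1,\dots,g_m$ be independent standard Gaussian vectors. Let $Z\in\R^{m\times n}$ have entries $\cos(g_r^\top p_j)$, or entries $y_j\sin(g_r^\top p_j)$. Then $\E Z^\top Z\preceq2mI$ and $\E\|Z\|^2\le4m+n\log n$.
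\end{lem}
\begin{proof}
The second moment matrix of a row has diagonal entries at most $1$. Its off-diagonal entries have absolute value at most $\frac12(e^{-\|p_i-p_j\|^2/2}+e^{-\|p_i+p_j\|^2/2})\le1/n$. This proves the first claim.

The matrix Chernoff inequality \cite[Theorem 5.1.1]{tropp15} gives $\E\|\sum X_r\|\le2\|\sum\E X_r\|+B\log n$ for independent $n\times n$ matrices with $0\preceq X_r\preceq BI$. Apply it to the outer products of the rows, with $B=n$.
\end{proof}

\subsection{The First Layer}
Write $W=W_0$, with rows $w_l$, and put $\phi(x)=\phi(W,x)$ and $\phi_j=\phi(x_j)$. Choose a large constant $C_1$ and then a much larger constant $C_2$. Set
\[
\omega_1^2=\frac{C_1\log n}{\Delta^2},\qquad \omega_2^2=\frac{C_2\log(n/\gamma)}\gamma,\qquad s=\omega_2^3,\qquad\delta=\omega_2^{-2}.
\]
Then $\omega_1\le\omega_2$, and $\delta/\gamma$ is as small a constant as we wish. Let $\Psi\in\R^{n\times m_1}$ have rows $\psi_j=-m_1^{-1/2}\cos(\omega_1W\tilde x_j)$, so that $\|\psi_j\|\le1$.

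\begin{lem}\label{lem:first}
With probability at least $0.995$, we have $\|W\|\le C\sqrt{m_1+d}$ and $\|\Psi\|^2\le C(1+n\log n/m_1)$, and the following hold for all $i$, all $j\neq i$ and all $x\in\cB(x_i)$:
\begin{enumerate}
\item[(a)] $\psi_i^\top\phi(x)\ge\mu_1:=c\,\omega_1^{-2}e^{-\omega_1^2\rho^2/4}$;
\item[(b)] $\big|\|\phi_i\|^2-1\big|\le\delta$, \ $\phi_i^\top\phi(x)\ge0.9$, \ and \ $0\le\phi_j^\top\phi(x)\le\phi_i^\top\phi(x)-\gamma/10$;
\item[(c)] $\|\phi(x)-\phi_i\|^2\le C\rho^2+\delta$ \ and \ $1/2\le\|\phi(x)\|\le C$.
\end{enumerate}
The constants $C,c$ here do not depend on $C_1,C_2$.
\end{lem}
\begin{proof}
The bound on $\|W\|$ is standard. We have $\|\tilde x_i\pm\tilde x_j\|^2\ge\Delta^2/2$, so the bound on $\|\Psi\|$ follows from Lemma~\ref{lem:gram} and Markov's inequality.

Next we prove concentration on each ball. Fix $i,j$, possibly equal. Let $\chi(w)$ be $\cos(\omega_1w^\top\tilde x_j)$ or $\sigma_s(w^\top\tilde x_j)$, and put $\chi_l=\chi(w_l)$ and
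\[
Y=\sup_{x\in\cB(x_i)}\Big|\frac1{m_1}\sum_l\chi_l\sigma_s(w_l^\top\tilde x)-\E\,\chi(w)\sigma_s(w^\top\tilde x)\Big| .
\]
Let $p\ge2$ and let $\varepsilon_l$ be independent signs. The contraction inequality \cite[Theorem 4.12]{lt} says that applying $1$-Lipschitz maps that vanish at $0$ to the coordinates $t_l$ at most doubles the $L^p$ norm of $\sup_t|\sum_l\varepsilon_lt_l|$. We symmetrize $Y$ and split off the value at $x_i$. We then apply contraction, conditionally on $W$, to $t_l=\chi_lw_l^\top(\tilde x-\tilde x_i)$ and the $C$-Lipschitz maps
\[
t\mapsto\chi_l\big[\sigma_s(w_l^\top\tilde x_i+t/\chi_l)-\sigma_s(w_l^\top\tilde x_i)\big],
\]
taken to be zero if $\chi_l=0$. This gives
\[
m_1\|Y\|_{L^p}\le2\Big\|\sum_l\varepsilon_l\chi_l\sigma_s(w_l^\top\tilde x_i)\Big\|_{L^p}
+C\rho\,\Big\|\sum_l\varepsilon_l\chi_lw_l\Big\|_{L^p}\le Cp\sqrt{m_1(1+\rho^2d)} .
\]
For the last step, note that the first sum and each coordinate of the second are sums of independent centered variables with bounded subexponential norm. Take $p=C\log n$ and use Markov's inequality and a union bound. With probability at least $0.999$, all $2n^2$ variables $Y$ are at most $C\log n\sqrt{(1+\rho^2d)/m_1}$. By the hypothesis on $m_1$, this is at most $\min\{\mu_1,\delta\}/4$.

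It remains to compute means. Note that $\tilde x_j^\top\tilde x=1-\|x-x_j\|^2/4\in[0,1]$. For $t=\tilde x_i^\top\tilde x$ we have $t\ge15/16$ and $1-t^2\le\rho^2/2$. So \eqref{eq:fourier} and Lemma~\ref{lem:oned} give $\E\,\psi_i^\top\phi(x)\ge2\mu_1$, which proves (a).

By \eqref{eq:act}, $\E\,\phi_j^\top\phi(x)$ is within $C/s\le\delta/2$ of $\kappa(\tilde x_j^\top\tilde x)$, where
\[
\kappa(t)=\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big)/\pi
\]
is the arc-cosine kernel \cite{cho}. It satisfies $\kappa(0)=1/\pi$, $\kappa(1)=1$ and $1/2\le\kappa'\le1$ on $[0,1]$. For $j\ne i$ we have $\tilde x_i^\top\tilde x-\tilde x_j^\top\tilde x\ge\gamma/4$, and (b) follows.

Finally, $\|\phi(x)-\phi_i\|^2\le C\rho^2\|W\|^2/m_1\le C\rho^2+C\rho^2d/m_1$, and the last term is at most $\delta$. Together with (b), this proves (c).
\end{proof}

\subsection{The Second Layer}
Fix $W$ as in Lemma~\ref{lem:first}. All expectations are now over $V=V_0$. Let $Z_{rj}=y_j\sin(\omega_2v_r^\top\phi_j)$, and let $U=Z\Psi$ have rows $U_r$. Define
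\[
h(x)=\ip{\nabla_VF(\theta_0,x)}{U/\sqrt{m_2}}=\frac1{m_2}\sum_r\sigma_s'(v_r^\top\phi(x))\,U_r^\top\phi(x).
\]
The summands are independent and identically distributed. By (b), $\|\phi_i\pm\phi_j\|^2\ge\gamma/5$ for $i\ne j$. Lemma~\ref{lem:gram} therefore gives
\begin{equation}\label{eq:U}
\E\|U\|^2\le5m_2\|\Psi\|^2,\qquad \E\|U\|_F^2\le2m_2\|\Psi\|_F^2\le2m_2n .
\end{equation}

\paragraph{The mean.} Fix $x\in\cB(x_i)$. Put $t_j=\phi_j^\top\phi(x)/\|\phi(x)\|$ and $e_j=\|\phi_j\|^2-t_j^2$. By \eqref{eq:fourier},
\[
\E h(x)=\sum_jy_j\,\psi_j^\top\phi(x)\;e^{-\omega_2^2e_j/2}\;\E\big[\sin(\omega_2t_j\xi)\,\sigma_s'(\|\phi(x)\|\xi)\big].
\]
The number $e_i$ is the squared distance from $\phi_i$ to the line spanned by $\phi(x)$, so $e_i\le C\rho^2+\delta$ by (c). By (b) and (c), $c\le t_i\le2$, and for $j\ne i$ we have $e_j-e_i\ge t_i^2-t_j^2-2\delta\ge c\gamma$. Using (a) and Lemma~\ref{lem:oned} for the $i$-th term, we obtain
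\[
y_i\E h(x)\ge e^{-\omega_2^2e_i/2}\Big(\frac{c\mu_1}{\omega_2}-Cne^{-c\gamma\omega_2^2}\Big).
\]
Since $\rho<\Delta/2$ and $\gamma\le\Delta^2$, the number $1/\mu_1$ is at most a power of $n/\gamma$ that does not depend on $C_2$. For large $C_2$ the second term in the bracket is thus at most half of the first. Hence
\begin{equation}\label{eq:mean}
y_i\E h(x)\ge\mu:=\frac{c\mu_1}{\omega_2}e^{-C\omega_2^2\rho^2}
\ge\Big(\frac n\gamma\Big)^{-C\rho^2/\gamma}\Big(\frac{\gamma}{C\log n}\Big)^{C}.
\end{equation}

\paragraph{The fluctuation.} Let $X=\bigcup_i\cB(x_i)$, and let $a(x)\in\R^{m_2}$ have entries $\sigma_s'(v_r^\top\phi(x))\,U_r^\top\phi(x)$. For $x,x'\in X$, \eqref{eq:act} and (c) give
\[
\|a(x)\|\le C\|U\|,\qquad
\|a(x)-a(x')\|\le Cs\|U\|(1+\|V\|)\,\frac{\|W\tilde x-W\tilde x'\|}{\sqrt{m_1}} .
\]
The vectors $W\tilde x/\sqrt{m_1}$ lie in a ball of radius $C\sqrt d\le C\sqrt{m_2}$, in a space of dimension $d'=\min\{d+1,m_1\}$. So $a(X)$ has a net of mesh $\|U\|/\sqrt{m_2}$ with at most $(Csm_2(1+\|V\|))^{d'}$ points. Moving to the net changes a signed sum of coordinates by at most $\|U\|$. The subgaussian maximal inequality then gives
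\[
\E_\varepsilon\sup_{x\in X}|\varepsilon^\top a(x)|\le C\|U\|\sqrt{d'\log\big(Csm_2(1+\|V\|)\big)} .
\]
Put $\lambda=\log(nm_1m_2)$, and note that $s\le m_1$ and $\E\|V\|\le\sqrt{m_1}+\sqrt{m_2}$. Symmetrization, the Cauchy--Schwarz and Jensen inequalities, and \eqref{eq:U} yield
\[
\E\sup_X|h-\E h|\le C\|\Psi\|\sqrt{\frac{d'\lambda}{m_2}}
\le C\sqrt{\frac{(d+1+n\log n)\lambda}{m_2}}\le C\lambda\sqrt{\frac n{m_2}} .
\]
By \eqref{eq:mean} and $m_2\ge Qn$, this is at most $\mu/2000$.

\paragraph{Conclusion.} By Markov's inequality, with probability at least $0.995$ over $V$ we have $y_ih\ge\mu/2$ on every $\cB(x_i)$, together with $\|U\|_F\le C\sqrt{m_2n}$ and $\|V\|\le m_1m_2$. The unit vector $u=(0,U/\|U\|_F,0)$ then has margin at least $c\mu/\sqrt n\ge1/\sqrt{Qn}$. Since $\bar V_0=V_0$, we have $\nabla_WF(\theta_0,x)=0$. Hence $\|\nabla F(\theta_0,x)\|\le C\|\phi(x)\|\le C$ on $X$. This proves \eqref{eq:margin} and the theorem. \qed

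\section{Proof of Theorem~\ref{thm:spectral}: Robust Capacity of a Feature Map}\label{app:spectral}

Put $\tau=P^{1-1/q}(\tr K^{2q})^{1/q}$. Since $1$ is an eigenvalue of $K$, we have $\tau\ge1$. The symbols $\E_x$ and $\E_z$ denote uniform averages over $\Omega$.

\subsection{From Separators to Localized Functions}
The first lemma rests on the level-one inequality of Boolean analysis \cite[Chapter 5]{odonnell}. We prove the form that we need.

\begin{lem}\label{lem:level}
Fix $x_1,\dots,x_n$. Suppose that \eqref{eq:sep} has a solution of norm at most $R$ for at least a $1/n$ fraction of the labelings. Then there are $u_1,\dots,u_n$ of norm at most $R$ such that the functions $g_j=\ip{u_j}\Phi$ satisfy
\[
g_i(z)\ge\frac1n\qquad\text{and}\qquad\sum_jg_j(z)^2\le6\log R\cdot g_i(z)^2
\qquad\text{whenever }K(x_i,z)>0 .
\]
\end{lem}
\begin{proof}
Let $u(y)$ be a solution for the labeling $y$, or $0$ if there is none. Put $u_j=\E_y[y_ju(y)]$. Fix $i,z$ with $K(x_i,z)>0$, and let $h(y)=\ip{u(y)}{\Phi(z)}$. Then $y_ih(y)=|h(y)|$, so $g_i(z)=\E|h|\ge1/n$.

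Let $\E'$ denote expectation under the density $|h|/\E|h|$, which is at most $nR$. For a unit vector $b\in\R^n$ and $t>0$, Jensen's inequality gives
\[
\exp\big(t\,\E'|b^\top y|\big)\le nR\,\E e^{t|b^\top y|}\le2nR\,e^{t^2/2}.
\]
Optimizing over $t$ yields $\E'|b^\top y|\le\sqrt{2\log(2nR)}\le\sqrt{6\log R}$. Therefore
\[
\sum_jb_jg_j(z)=\E[h(y)\,b^\top y]\le\sqrt{6\log R}\;g_i(z).
\]
Take the supremum over $b$.
\end{proof}

\subsection{Trimming the Perturbations}
We use the Grothendieck--Pietsch factorization theorem in the following form \cite{tropp09}. Given finitely many real vectors $b_z$, let $\Gamma=\max_{\varepsilon_z=\pm1}\|\sum_z\varepsilon_zb_z\|^2$. Then there is a probability vector $p$, positive wherever $b_z\ne0$, such that
\begin{equation}\label{eq:pietsch}
\sum_{z:\,b_z\ne0}\frac{b_zb_z^\top}{p(z)}\preceq\frac\pi2\,\Gamma I .
\end{equation}
Discarding the indices with large $p(z)$ to control a spectral norm is a known device \cite{tropp09,llv}.

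\begin{lem}\label{lem:trim}
Let $\Omega'\subset\Omega$, let $\beta,\Lambda>0$, and put $\Sigma=\E_z[1_{\Omega'}\Phi\Phi^\top]+\beta I$. There is a matrix $K'$ with $0\le K'(x,z)\le K(x,z)1_{\Omega'}(z)$ such that
\[
\sum_zK'(x,z)\Phi(z)\Phi(z)^\top\preceq\Lambda\Sigma\quad\text{for every }x,
\qquad
\E_x\sum_{z\in\Omega'}(K-K')(x,z)\le\frac{2\tau}\Lambda .
\]
\end{lem}
\begin{proof}
Put $\hat\Phi=1_{\Omega'}\Sigma^{-1/2}\Phi$, and let $A$ be the matrix with rows $\hat\Phi(z)/\sqrt{|\Omega|}$. Then $\|A\|\le1$ and $A$ has rank at most $P$. For each $x$, let $\Gamma_x$ be the quantity $\Gamma$ for the vectors $b_z=K(x,z)\hat\Phi(z)$. Let $\varepsilon_{x,z}$ be maximizing signs, and put $S(x,z)=\varepsilon_{x,z}K(x,z)$. H\"older's inequality for Schatten norms gives
\[
\E_x\Gamma_x=\|SA\|_F^2=\tr(S^\top S\,AA^\top)\le\big(\tr(S^\top S)^q\big)^{1/q}P^{1-1/q}\le\tau .
\]
For the last step, expand $\tr(S^\top S)^q$ as a sum over closed walks and use $|S(x,z)|=K(x,z)$ and the symmetry of $K$.

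Let $p_x$ be given by \eqref{eq:pietsch}. Set $K'(x,z)=K(x,z)$ if $z\in\Omega'$ and $\Lambda K(x,z)\ge2\Gamma_xp_x(z)$, and set $K'(x,z)=0$ otherwise. The mass removed from row $x$ inside $\Omega'$ is at most $2\Gamma_x/\Lambda$, which proves the second claim. For a retained $z$ with $b_z\neq0$,
\[
K(x,z)\hat\Phi(z)\hat\Phi(z)^\top=\frac{b_zb_z^\top}{K(x,z)}\preceq\frac\Lambda{2\Gamma_x}\cdot\frac{b_zb_z^\top}{p_x(z)} .
\]
By \eqref{eq:pietsch}, these terms sum to at most $\Lambda I$. Conjugating by $\Sigma^{1/2}$ proves the first claim.
\end{proof}

\subsection{Proof of the Theorem}
Put $J=\lceil6\log R\rceil$, $\beta=R^{-8}$ and $\Lambda=8(J+1)\tau$. By hypothesis, $n/(\Lambda\log R)$ exceeds as large a constant as we wish.

\paragraph{Step 1: nested sets that do not depend on the data.} Let $\Omega_0=\Omega$, and write $\Sigma_k=\E_z[1_{\Omega_k}\Phi\Phi^\top]+\beta I$. For $k=0,\dots,J$, let $K_k$ be given by Lemma~\ref{lem:trim} applied to $\Omega_k$, and define
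\[
M_k(x)=\sum_zK_k(x,z)\Phi(z)\Phi(z)^\top,\qquad
\Omega_{k+1}=\Big\{z\in\Omega_k:\sum_xK_k(x,z)\ge\tfrac12\Big\}.
\]
The columns of $K$ sum to $1$, so each $z\in\Omega_k\setminus\Omega_{k+1}$ has lost mass at least $1/2$. Hence $|\Omega_k\setminus\Omega_{k+1}|\le4\tau|\Omega|/\Lambda$, and so $|\Omega_{J+1}|\ge|\Omega|/2$. By construction,
\[
M_k(x)\preceq\Lambda\Sigma_k,\qquad
\tfrac12(\Sigma_{k+1}-\beta I)\preceq\E_xM_k(x)\preceq\Sigma_k,\qquad
\E_x\sum_zK_J(x,z)\ge\tfrac14 .
\]

\paragraph{Step 2: concentration.} The matrices $X_i=\Sigma_k^{-1/2}M_k(x_i)\Sigma_k^{-1/2}$ are independent. They satisfy $0\preceq X_i\preceq\Lambda I$ and $\E X_i^2\preceq\Lambda I$. The matrix Bernstein inequality \cite[Theorem 6.1.1]{tropp15} gives
\[
\Pr\Big[\Big\|\sum_i(X_i-\E X_i)\Big\|\ge t\Big]\le2P\exp\Big(-\frac{t^2/2}{n\Lambda+\Lambda t/3}\Big).
\]
Take $t=n/16$ and a union bound over $k$. Also apply Hoeffding's inequality to the row sums of $K_J$. With probability at least $1-1/n$ over $x_1,\dots,x_n$,
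\begin{equation}\label{eq:good}
\frac1n\sum_iM_k(x_i)\succeq\frac{\Sigma_{k+1}-\beta I}2-\frac{\Sigma_k}{16}\quad\text{for all }k<J,
\qquad\sum_i\sum_zK_J(x_i,z)\ge\frac n8 .
\end{equation}

\paragraph{Step 3: decay of energy.} Fix points satisfying \eqref{eq:good}. It suffices to show that fewer than a $1/n$ fraction of their labelings admit a solution. Suppose otherwise, and take $u_j,g_j$ from Lemma~\ref{lem:level}. Put
\[
a_k=\sum_ju_j^\top\Sigma_ku_j,\qquad b=\beta\sum_j\|u_j\|^2\le R^{-5}.
\]
For $k<J$, we use in turn \eqref{eq:good}, Lemma~\ref{lem:level} and $M_k(x)\preceq\Lambda\Sigma_k$:
\begin{align*}
\frac{a_{k+1}-b}2-\frac{a_k}{16}
&\le\frac1n\sum_i\sum_zK_k(x_i,z)\sum_jg_j(z)^2\\
&\le\frac{6\log R}n\sum_iu_i^\top M_k(x_i)u_i
\ \le\ \frac{6\Lambda\log R}n\,a_k\ \le\ \frac{a_k}{16}.
\end{align*}
Thus $a_{k+1}\le a_k/4+b$. Since $a_0\le2R^3$ and $4^{-J}\le R^{-8}$, we get $a_J\le4R^{-5}$. On the other hand,
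\[
\Lambda a_J\ge\sum_i\sum_zK_J(x_i,z)\,g_i(z)^2\ge\frac1{8n}.
\]
As $\Lambda\le n\le R$, this gives $a_J\ge1/(8R^2)$. The two bounds contradict each other for $R\ge10$. \qed

\section{Proofs of the Remaining Results in Section 6}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lceil17\log n\rceil\le18\log n$ and $\Omega=\{\pm k^{-1/2}\}^k\times\{0\}^{d-k}\subset\cS$. Draw the data independently and uniformly from $\Omega\times\{\pm1\}$. Points at Hamming distance $j$ have squared Euclidean distance $4j/k$. By Hoeffding's inequality, the dataset fails to be $1$-separated with probability at most $n^2e^{-k/8}\le n^{-1/8}$.

Let $K$ consist of $b=\lfloor\rho^2k/4\rfloor$ steps, each of which flips a uniformly random coordinate. Then $K(x,z)>0$ implies $z\in\cB(x)$. The eigenvalues of $K$ are $(1-2j/k)^b$, with multiplicity $\binom kj$. We apply Theorem~\ref{thm:spectral} with $R^2$ in place of $R$, which is allowed because $P\le n^2$. It suffices to find $q$ such that $\tau=P^{1-1/q}(\tr K^{2q})^{1/q}$ is at most a small constant times $n/\log^2R$.

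If $\rho^2k\le100$, take $q=k$. Then $\tr K^{2q}\le2^k$, so $\tau\le2P$. Also $n^{\rho^2/7}\le e$, and the claim follows.

If $\rho^2k>100$, take $q=\lceil5/\rho^2\rceil$, so that $20\le q\le5.25/\rho^2$. Now $b\ge0.24\rho^2k$, and hence $4qb/k\ge4.8$. Therefore
\[
\tr K^{2q}\le2\sum_{j\le k/2}\binom kje^{-4qbj/k}\le2\exp(ke^{-4.8})\le2n^{0.15}.
\]
Since $\rho^2/7\le0.75/q$, the hypothesis on $P$ gives
\[
\tau\le2\Big(\frac{c}{\log^3R}\Big)^{0.95}n^{(1+0.75/q)(1-1/q)+0.15/q}\le\frac{2c^{0.95}\,n}{\log^2R}.
\]
This is small enough when $c$ is small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
Take a $1/(2R)$-net of the parameter ball with at most $(5R^2)^P$ points. If some $g_u$ has margin $1$ on all the balls, then some $g$ from the net has positive margin on them.

Fix $g$ in the net, and let $A_\pm=\{x:\pm g>0\text{ on }\cB(x)\}$. These sets are disjoint, so $g$ has positive margin on all $n$ balls with probability at most $2^{-n}$. Moreover, one of $\{g\le0\}$ and $\{g\ge0\}$ has measure at least $1/2$. By concentration on the sphere \cite{ball}, the complement of its $\rho$-neighborhood has measure at most $2e^{-c\rho^2d}$. This complement contains $A_+$ or $A_-$.

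Except with probability $2e^{-n/8}$, each label occurs at least $n/4$ times. The probability that this happens and $g$ has positive margin is at most
\[
\min\big\{2^{-n},\,(2e^{-c\rho^2d})^{n/4}\big\}\le e^{-c'n(1+\rho^2d)}
\]
for an absolute constant $c'>0$. A union bound over the net finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:both}]
For the upper bound, apply Corollary~\ref{cor:upper} with $\Delta=1$, $\epsilon=1/(8n)$ and an attack that maximizes the loss. Here $\gamma\ge1/2$, so the widths and the smallest admissible $\alpha$ are polynomial in $n$. By Theorem~\ref{thm:opt}, the iterates are $n^{C_0}$-lazy.

For the lower bound, consider a sufficient model and put $R=n^{C_0}$. Since $\ell(2)>1/8$, the inequality $L_*(\theta)\le1/(8n)$ implies $y_if(\theta,\cdot)\ge2$ on every $\cB(x_i)$. If $\theta$ is $R$-lazy, its linearization has margin at least $1$. That linearization is $\ip u\Phi$, where
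\[
\Phi(x)=\frac{\big(f(\theta_0,x),\nabla f(\theta_0,x)\big)}{2R}\in\R^{P+1},\qquad u=2R\,(1,\theta-\theta_0).
\]
We have $\|\Phi\|\le1$ and $\|u\|\le4R^2$, and $\Phi$ is independent of the data.

The random dataset of Theorem~\ref{thm:lower} is $1$-separated with probability $1-o(1)$. So is that of Proposition~\ref{prop:iso}, because a cap $\{x':x^\top x'\ge1/2\}$ has measure at most $e^{-d/8}$ \cite{ball} and $d\ge18\log n$. On either dataset the model therefore succeeds with probability at least $1/2-o(1)$. Conditioning on $\theta_0$ and applying the two results gives
\[
P+1\ge\frac{c\,n^{1+\rho^2/7}}{\log^3n}\qquad\text{and}\qquad P+1\ge\frac{c\,n(1+\rho^2d)}{\log n}.\qedhere
\]
\end{proof}

\end{document}
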